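# Flat-IHT: Differentially Private Federated Sparse Basis Recovery with a Near-Optimal Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse basis recovery asks for the $s$ relevant features of a linear model whose dimension $p$ far exceeds the number of samples $n$. We study it in the federated setting, where each client holds one sample and the server sees only securely aggregated sums with Gaussian noise. For bounded designs with restricted isometry constant $O(1/\sqrt s)$, the guarantee of Mulay and Lin needs on the order of $s^{3/2}\sqrt{p\log p}/\mu$ clients under $\mu$-Gaussian differential privacy. We give an algorithm, *Flat-IHT*, that needs $\tilde O(\sqrt{sp}/\mu)$ clients for the same designs. We also prove that every protocol built from such sums needs $\Omega(\sqrt{sp}/\mu)$ clients, even with noiseless responses and unlimited interaction. Up to logarithmic factors, the two bounds also match in their dependence on the response noise. If the isometry constant is only a small absolute constant, $\tilde O(s\sqrt p/\mu)$ clients suffice. The main idea is to update a random subset of coordinates and deliberately overshoot, which flattens the residual so that it can be clipped.

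## 1 Introduction

In genomics and other high-dimensional applications, one wants to know which few features explain a response, and the records are often too sensitive to pool. Federated Learning (FL) leaves each record with its owner, and Differential Privacy (DP) limits what the exchanged messages reveal. A standard way to combine them is secure aggregation (Bonawitz et al., 2017). Every client adds a little Gaussian noise to its message, and the server learns only the sum.

Mulay and Lin (2024) showed that this primitive permits exact recovery of the sparse basis with $n\ll p$. Their algorithm, SPriFed-OMP, is a private Orthogonal Matching Pursuit. It works for a fixed bounded design with the Restricted Isometry Property (RIP). Their main result (Theorem 7 of the arXiv version) requires $n\gtrsim s\sqrt{p\log p}/\mu_p$, where $\mu_p$ is the privacy parameter of each of $s$ steps. Since the total privacy parameter satisfies $\mu\ge\sqrt s\,\mu_p$, this means $n\gtrsim s^{3/2}\sqrt{p\log p}/\mu$. The theorem also requires the largest response error $\kappa$ to be about $\sqrt s$ times smaller than the smallest nonzero coefficient $a$.

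We determine, up to logarithmic factors, how many clients this problem needs. The table summarizes the results for $s\le\sqrt p$, $\mu\le1$ and constant failure probability. In it, $\tilde O$ hides powers of $\log s$ and of the logarithm of the signal's dynamic range, but no factor of $\log p$.

| | Isometry constant | Response error | Clients |
|---|---|---|---|
| Mulay and Lin (2024) | $1/(4(1+\sqrt s))$ | $\kappa=O(a/\sqrt s)$ | $s^{3/2}\sqrt{p\log p}/\mu$ or more |
| Theorem 3 | $1/(4(1+\sqrt s))$ | $\kappa=O(a\sqrt s)$ | $\tilde O(\sqrt{sp}/\mu)$ |
| Theorem 3 | small constant | $\kappa=O(as)$ | $\tilde O(s\sqrt p/\mu)$ |
| Theorem 4 (lower bound) | $1/(4(1+\sqrt s))$ | even $\kappa=0$ | $\Omega(\sqrt{sp}/\mu)$ |

The difficulty is that RIP controls the energy of a residual but not its tails. All of the residual may sit on a $1/s$ fraction of the clients, and then clipping destroys the signal as fast as it reduces the privacy noise. Our algorithm uses its own randomness to create light tails. The same idea gives $\tilde O(s\log p/\mu)$ clients when a private threshold test is available in addition to noisy sums (Theorem 5).

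### 1.1 Related Work

**Central DP methods:** With a trusted curator, the dependence on $p$ is logarithmic. Thakurta and Smith (2013) release the LASSO support after a stability test. Gu and Cai (2026) sharpen this approach and obtain minimax results for random designs. Their tests are computed from a LASSO fit to the pooled data. Cai et al. (2021) privatize iterative hard thresholding (IHT) with a private top-$s$ selection. None of these algorithms is built from noisy sums.

**DP-FL compatible methods:** The closest work is Mulay and Lin (2024), whose model we adopt. Noisy-gradient IHT appears in Wang and Gu (2019) and, under local DP with sub-Gaussian data, in Zhu et al. (2024). For one-round robust shuffle protocols with random designs, Zhang et al. (2026) place the privacy term of the $\ell_2$ error between $\sqrt{sp}/(n\varepsilon)$ and roughly $p\sqrt s/(n\varepsilon)$. Their support recovery protocol requires each user to hold enough samples to run the LASSO alone.

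**Lower bounds:** Asi et al. (2026), building on Braverman et al. (2016) and Duchi and Rogers (2019), prove that selecting one of $p$ candidates from adaptive Gaussian sums needs $\Omega(\sqrt p/\mu)$ clients. Our Lemma 12 is a variant of their theorem and uses their idea of splitting the noise among the clients. Our addition is the reduction to RIP designs, in particular a design that forces a further factor $\sqrt s$ without any response noise.

**Borrowed techniques:** IHT is due to Blumensath and Davies (2009). Decreasing thresholds appear in Ndaoud (2020), and convergence to the oracle least-squares fit in Zhang et al. (2025). Shrinking the clipping level with the error follows Varshney et al. (2022). Discarding null coordinates by repeated tests follows Malloy and Nowak (2014), and re-measuring the selected ones follows Mulay and Lin. Random sparsification is Maurey's empirical method (Pisier, 1981). We have not seen it used to make residuals safe to clip.

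Section 2 gives the model, Section 3 the algorithm, and Section 4 its privacy. Section 5 states the main results and Section 6 sketches their proofs. Complete proofs are in the appendices.

## 2 System Model

Client $i\in[n]$ holds the row $x_i$ of a fixed matrix $X\in\mathbb R^{n\times p}$ and the response $y_i$, where
$$y=X\alpha_*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I).$$
The support $S$ of $\alpha_*$ satisfies $1\le|S|\le s<p$. We assume $|\alpha_{*j}|\ge a$ on $S$ and $\|\alpha_*\|_2\le R_*$. The goal is to output $S$. Write $G=X^\top X/n$ and $\zeta_k=\max_{|J|\le k}\|G_{JJ}-I\|_{\rm op}$.

**Assumption 1 (RIP).** $\zeta_{s+1}\le\zeta$.

**Assumption 2 (Bounded design).** $|X_{ij}|\le M$ for all $i,j$, where $M\ge1$.

The responses need not be bounded. The server knows $s,\zeta,M,\sigma,a,R_*$, for which conservative bounds are enough.

A mechanism is *$\mu$-GDP* if, for any two datasets differing in one record, distinguishing its two output laws is at least as hard as distinguishing $\mathcal N(0,1)$ from $\mathcal N(\mu,1)$ (Dong et al., 2022). We require this of the server's entire view. As in Mulay and Lin, clients follow the protocol and secure aggregation reveals only the sum.

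**Definition 2.1 (Aggregation protocol).** In each of finitely many rounds $t$, the server uses its randomness and the earlier answers to choose vector-valued maps $\phi_{t,1},\dots,\phi_{t,n}$. It then receives $\sum_i\phi_{t,i}(x_i,y_i)+\mathcal N(0,I)$. The protocol has *budget* $\mu$ if on every execution $\sum_t\operatorname{diam}(\phi_{t,i})^2\le\mu^2$ for all $i$, where diam is the Euclidean diameter of the range.

After rescaling, this covers any use of Mulay and Lin's NoisySMPC primitive whose privacy is accounted for by sensitivity and composition. Our algorithm needs only a special case. For a function $q$ with values in $[-1,1]$, a *unit query* returns $\frac1n\sum_iq(x_i,y_i)+\mathcal N(0,1)$.

## 3 The Flat-IHT Algorithm

**Clipped IHT:** Let $\operatorname{clip}_B$ project each entry onto $[-B,B]$. Given a broadcast vector $u$, a clipped gradient step produces
$$h=u+\tfrac1nX^\top\operatorname{clip}_B(y-Xu).\tag{1}$$
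IHT sets the small entries of $h$ to zero and repeats. Estimating one entry of $h$ to accuracy $\tau$ costs about $(MB/\tau)^2$ unit queries, and the budget allows $n^2\mu^2/4$ of them.

**Challenge of heavy-tailed residuals:** If the current error has norm $R$, we need $\tau\approx R/\sqrt s$, while a residual can be as large as $\sqrt sR$. One step then costs about $s^2p$ queries.

A smaller $B$ does not help. Suppose $\alpha_*=a\mathbf 1_S$ and $\sigma=0$. Let the entries of $x_i$ on $S$ be equal for $n/s$ clients and sum to zero for the rest, which Appendix D shows is compatible with RIP. At $u=0$, every entry of $h$ is at most $B/s$ in magnitude, whereas releasing all of $h$ takes noise of order $B\sqrt p/(n\mu)$.

**Enhancement 1: Flattening by random overshoot.** Compute the update on a random fraction $\rho$ of the coordinates and multiply it by $1/\rho$. The resulting vector $u$ is a poor estimate, with error about $R/\sqrt\rho$. However, this error is mostly a sum of independent centered terms. Hence *each* client's residual is also about $R/\sqrt\rho$, apart from a remainder of small energy.

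We can therefore clip at this level and afford twice as many coordinates in the next stage. That stage costs about $2\rho p\cdot(R^2/\rho)/(R^2/s)=2sp$ queries. Starting from $\rho\approx1/s+\zeta^2$, we reach $\rho=1$ in $O(\log s)$ stages.

**Enhancement 2: Sequential probing.** Each coordinate faces tests of increasing precision and is dropped at its first failure. Most coordinates are dropped immediately, which avoids a factor of $\log p$.

**Parameters:** For a failure probability $\beta\in(0,1/2]$, set
$$T=\lceil\log_2(16R_*/a)\rceil,\qquad \Lambda=\log(10^8M^2s^4T),\qquad \kappa=\sigma\sqrt{2\log(4n/\beta)}.$$
Let $L$ be the largest integer $L\ge2$ such that
$$2^L\le s\qquad\text{and}\qquad \zeta L^2\sqrt{2^L\Lambda}\le10^{-7},\tag{2}$$
and let $L=1$ if there is none. Put $\gamma=1/(100L)$ and $K=s/\gamma^2$. Note that $L\le\min\{s,\Lambda\}$ and $\log K\le\Lambda$. The two subroutines use the current values of $u,B,\tau,\eta$.

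**Algorithm 1: MEASURE$(j,\omega,\lambda)$**

1. Make $\lceil2\lambda M^2B^2/\omega^2\rceil$ unit queries with $q(x_i,y_i)=X_{ij}\operatorname{clip}_B(y_i-x_iu)/(MB)$.
2. Return $u_j$ plus $MB$ times the average answer.

**Algorithm 2: PROBE$(j)$**

1. For $k=0,1,\dots,\lceil\log_2(1+\Lambda^{-1}\log p)\rceil$: if $|\text{MEASURE}(j,\tau/2,2^k\Lambda)|\le3\tau/2$, return $0$.
2. Return $\text{MEASURE}(j,\eta,\Lambda)$.

**Algorithm 3: One run of Flat-IHT**

1. Set $b=0$.
2. For each *phase* $t=0,\dots,T-1$:
   - Set $R=2^{1-t}R_*$, $\ \tau=\gamma(a+R/\sqrt s)$ and $\eta=\gamma R/\sqrt K$.
   - Set $u=b$ and $B=\kappa+M\sqrt{2s}\,R$.
   - For each *stage* $l=1,\dots,L$, with $\rho=\rho_l=2^{l-L}$:
     - Put each $j\in[p]$ in a set $A$ independently with probability $\rho$.
     - Compute $v_j=\text{PROBE}(j)$ for all $j\in A$.
     - Then set $u_j=b_j+\rho^{-1}\operatorname{clip}_{R\sqrt\rho}(v_j-b_j)$ for $j\in A$, and $u_j=b_j$ for $j\notin A$.
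     - Set $B=\kappa+2\Lambda MR/\sqrt\rho$.
   - Let $b$ be $v$ restricted to its $s$ largest entries in magnitude. (In stage $L$, $A=[p]$.)
3. Return $\{j:|b_j|>a/4\}$.

*Flat-IHT* performs $N=\lceil4\log(2/\beta)\rceil$ independent runs and outputs the most frequent set. A run is abandoned if it would exceed $\lfloor n^2\mu^2/(4N)\rfloor$ unit queries. In the case $10^{-7}<\zeta\le1/(4(1+\sqrt s))$, where $s$ is bounded by an absolute constant, we use the simpler values of $R,\tau,B$ given at the end of Appendix C.

*Remark:* The identical queries in MEASURE can be merged into one secure sum with proportionally smaller variance. All probes of a stage can run in parallel. The algorithm therefore takes polynomial time and $O(TL\log\log(3p))$ rounds.

## 4 Privacy Analysis

**Lemma 1 (Dong et al., 2022; Theorem 2.7 and Corollary 3.3 of the arXiv version).** Adding $\mathcal N(0,1)$ noise to a statistic of sensitivity $\mu_0$ is $\mu_0$-GDP. For fixed $\mu_1,\dots,\mu_k$, the adaptive composition of $\mu_i$-GDP mechanisms is $(\sum_i\mu_i^2)^{1/2}$-GDP.

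**Theorem 2.** Flat-IHT is an aggregation protocol with budget $\mu$. The server's view is $\mu$-GDP over all datasets satisfying Assumption 2.

*Proof.* A unit query has sensitivity at most $2/n$. Every execution makes at most $\lfloor n^2\mu^2/4\rfloor$ of them and accesses the data in no other way. Pad the execution to this length with the query $q=0$ and apply Lemma 1. ∎

## 5 Accuracy of Flat-IHT

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute.

**Theorem 3 [Sparse recovery of Flat-IHT].** Under Assumptions 1 and 2, suppose that:

1. *Isometry constant:* $\zeta\le\max\Big\{10^{-7},\dfrac1{4(1+\sqrt s)}\Big\}$.
2. *Statistical sample size:* $n\ge C\Lambda^4\dfrac{\sigma^2}{a^2}\log\dfrac p\beta$.
3. *Private sample size:*
$$n\ge\frac{CM^2\Lambda^6\sqrt{T\log(1/\beta)}}{\mu}\Big[(\sqrt s+\zeta s)\sqrt p+(\sqrt p+s)\frac\kappa a\Big].$$

Then Flat-IHT outputs $S$ with probability at least $1-\beta$.

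*Remark (Comparison with SPriFed-OMP):* Under Mulay and Lin's conditions on $\zeta$ and $\kappa$, the bracket is $O(\sqrt{sp})$. The gain is a factor $s\sqrt{\log p}$, up to $\Lambda^6\sqrt T$. Their stated sample size has no counterpart of $T$. However, their algorithm perturbs each entry of $X^\top y$ with standard deviation $\sqrt p/\mu_p$, so it cannot detect coefficients far below $\sqrt p/(n\mu_p)$. Here the dynamic range $R_*/a$ enters only through its logarithm. Unlike SPriFed-OMP, Flat-IHT takes the bounds $a,\sigma,\zeta$ as inputs.

**Theorem 4 [Lower bound].** Let $p\ge20s$, $\ 0<\zeta\le1/2$, $\ \sigma\ge0$ and $n\ge C\zeta^{-2}s\log p$. Suppose an aggregation protocol with budget $\mu$ outputs $S$ with probability at least $2/3$ for every $X\in\{\pm1\}^{n\times p}$ with $\zeta_{s+1}\le\zeta$ and every $\alpha_*\in\{0,a\}^p$ with $1\le|S|\le s$. Then
$$n\ge c\Big[\frac{\sqrt p}{\mu}\Big(\sqrt s+\frac\sigma a\Big)+\frac{\sigma^2}{a^2}\log p\Big].$$

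*Remark (Optimality):* For $\zeta=1/(4(1+\sqrt s))$ and $s=O(\sqrt p)$, Theorems 3 and 4 match term by term up to logarithmic factors. When $p$ is a large multiple of $n$, this value of $\zeta$ already forces $n=\Omega(s^2)$ (Foucart and Rauhut, 2013, Theorem 6.8). So $s=O(\sqrt p)$ is automatic, and the hypothesis on $n$ in Theorem 4 is within a factor $O(\log p)$ of what RIP itself demands.

Theorem 4 concerns Definition 2.1, and stronger primitives escape it. Asi et al. (2026) propose adding the sparse vector technique, a private threshold test for sums, to federated systems.

**Theorem 5 [Recovery with a threshold primitive].** Replace the tests in PROBE by the sparse vector technique, as in Appendix E. Suppose that Conditions 1 and 2 hold and
$$n\ge\frac{CM^2\Lambda^8\sqrt{T\log(1/\beta)}}{\mu}\Big[(s+\zeta s^{3/2})\log p+(\sqrt s\log p+s)\frac\kappa a\Big].$$
Then the resulting algorithm is $\mu$-GDP. Under Assumptions 1 and 2, it outputs $S$ with probability at least $1-\beta$.

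Appendix E also shows that every $\mu$-GDP mechanism needs $n=\Omega(s/\mu)$ on the instances of Theorem 4.

## 6 Proof Sketch of Theorems 3 and 4

For Theorem 3, we show that each phase halves a bound on the distance from $b$ to the least-squares fit $\alpha^\circ$ on $S$. Imagine that every coordinate is probed in every stage, so that $v$ is a full vector of which the algorithm sees a random part. The next stage then satisfies
$$h-\alpha^\circ=(I-G_\Theta)(v-\alpha^\circ)+(G-I)(v-u)+\text{small terms},$$
where $0\preceq G_\Theta\preceq G$ accounts for clipping. The first term does not amplify the earlier error, so errors add over the $L$ stages instead of multiplying. The large overshoot $v-u$ enters only through $G-I$, which RIP makes small.

For Theorem 4, we split the columns into blocks of size about $s$ and take $S$ to be one block. Only $n/s$ clients carry information about which of the $p/s$ blocks was chosen. A selection lower bound then gives $n/s\gtrsim\sqrt{p/s}/\mu$.

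## 7 Conclusion

For the designs considered by Mulay and Lin, recovery from Gaussian-noised sums with small response error needs $\sqrt{sp}/\mu$ clients up to logarithmic factors, and Flat-IHT attains this. The results are theoretical, and we have not tuned the constants or the powers of $\Lambda$. We do not know whether the term $\zeta s\sqrt p/\mu$ is necessary when $\zeta\gg1/\sqrt s$.

## References

- H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou (2026). Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
- T. Blumensath, M. E. Davies (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27.
- K. Bonawitz et al. (2017). Practical secure aggregation for privacy-preserving machine learning. *CCS*.
- M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
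- T. T. Cai, Y. Wang, L. Zhang (2021). The cost of privacy. *Ann. Statist.* 49.
- J. Dong, A. Roth, W. J. Su (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84. arXiv:1905.02383.
- J. Duchi, R. Rogers (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.
- C. Dwork, A. Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- S. Foucart, H. Rauhut (2013). *A Mathematical Introduction to Compressive Sensing*.
- J. Gu, T. T. Cai (2026). Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867.
- Y. Liu, K. Sun, B. Jiang, L. Kong (2022). Identification, amplification and measurement: a bridge to Gaussian differential privacy. *NeurIPS*.
- M. L. Malloy, R. D. Nowak (2014). Sequential testing for sparse recovery. *IEEE Trans. Inf. Theory* 60.
- A. K. Mulay, X. Lin (2024). SPriFed-OMP: a differentially private federated learning algorithm for sparse basis recovery. *TMLR*. arXiv:2402.19016.
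- M. Ndaoud (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. Preprint.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- A. Thakurta, A. Smith (2013). Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*.
- P. Varshney, A. Thakurta, P. Jain (2022). (Nearly) optimal private linear regression for sub-Gaussian data via adaptive clipping. *COLT*.
- L. Wang, Q. Gu (2019). Differentially private iterative gradient hard thresholding for sparse learning. *IJCAI*.
- Y. Zhang, Z. Li, S. Liu, X. Wang, J. Yin (2025). Rethinking hard thresholding pursuit: full adaptation and sharp estimation. arXiv:2501.02554.
- Y. Zhang, J. Tuo, M. Ding, Y. Ma, D. Wang (2026). On the limits of sparse linear model with shuffled differential privacy. arXiv:2610.32822.
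- L. Zhu, M. Ding, V. Aggarwal, J. Xu, D. Wang (2024). Improved analysis of sparse linear regression in local differential privacy model. *ICLR*.

## Appendix A. Compressed Sensing Preliminaries

Write $\|z\|_{(K)}=\max_{|J|\le K}\|z_J\|_2$. We use the bound $\Pr(|\mathcal N(0,1)|\ge t)\le e^{-t^2/2}$ throughout.

**Lemma 6.** For $k\ge s+1$, we have $\zeta_k\le2k\zeta/s$.

*Proof.* Put $E=G-I$. Let $z$ be a unit vector supported in a set of size $k'$, where $s+1\le k'\le k$. Let $J$ be a uniform $(s+1)$-subset of that set. With $\pi_1=(s+1)/k'$ and $\pi_2=\pi_1s/(k'-1)$,
$$\mathbb E\,z_J^\top E_{JJ}z_J=\pi_2\,z^\top Ez+(\pi_1-\pi_2)\sum_jE_{jj}z_j^2.$$
The left side and the last term are each at most $\pi_1\zeta$ in magnitude. Hence $|z^\top Ez|\le2\zeta\pi_1/\pi_2\le2k\zeta/s$. ∎

When $\zeta\le10^{-7}$, Lemma 6 and (2) give
$$\zeta_{3K}\le\bar\zeta:=6\cdot10^4L^2\zeta\le0.006,\qquad\text{and}\qquad\bar\zeta\sqrt{2^L\Lambda}\le0.006\ \text{ if }L\ge2.\tag{3}$$

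Let $\alpha^\circ$ be the least-squares fit supported on $S$. Put $r=y-X\alpha^\circ$ and $g=X^\top r/n$, so that $g_S=0$.

**Lemma 7.** Under Conditions 1 and 2, with probability at least $1-\beta/2$,
$$\|r\|_\infty\le\kappa,\qquad\|g\|_\infty\le\gamma^2a,\qquad\min_{j\in S}|\alpha^\circ_j|\ge a/2,\qquad\|\alpha^\circ\|_2\le2R_*.\tag{4}$$

*Proof.* The vector $r$ is an orthogonal projection of $\epsilon$, so each $r_i$ is a centered Gaussian of variance at most $\sigma^2$. The first bound therefore fails with probability at most $\beta/4$.

The $p$ variables $g_j$ ($j\notin S$) and $\alpha^\circ_j-\alpha_{*j}$ ($j\in S$) are centered Gaussians. Their variances are at most $2\sigma^2/n$, since $\zeta\le1/2$. All of them are at most $\gamma^2a$ in magnitude, except with probability $p\exp(-n\gamma^4a^2/(4\sigma^2))\le\beta/4$. This gives the other three bounds. ∎

In Appendices B and C we fix data satisfying (4), so probabilities refer only to the algorithm. Every phase has $R>a/8$, and therefore $\tau,\eta\le R\le MB$.

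## Appendix B. Useful Results for Flat-IHT

For the vector $h$ in (1), let $H=\{j:|h_j|>\tau\}$.

**Lemma 8 [Probing].** Suppose $|H|\le K$. Compute $v_j=\text{PROBE}(j)$ for every $j\in[p]$, and let $F$ be the set of indices that pass all tests. With probability at least $1-4Ke^{-\Lambda}$,
$$\{j:|h_j|\ge2\tau\}\subseteq F\subseteq H,\qquad|v_j-h_j|\le\eta\ \text{ on }F,\qquad v_j=0\ \text{ off }F.\tag{5}$$
The expected number of unit queries is $O\big(\Lambda M^2B^2(p/\tau^2+K/\eta^2)\big)$.

*Proof.* MEASURE$(j,\omega,\lambda)$ returns $h_j$ plus a Gaussian whose magnitude reaches $\omega$ with probability at most $e^{-\lambda}$. There are three ways for (5) to fail:

- An index outside $H$ passes the last test. This has probability at most $e^{-\Lambda}/p$ per index.
- An index with $|h_j|\ge2\tau$ fails some test. This has probability at most $\sum_ke^{-2^k\Lambda}\le2e^{-\Lambda}$ per index.
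- The final measurement of an index in $H$ errs by more than $\eta$. This has probability at most $e^{-\Lambda}$ per index.

The total is at most $(3K+1)e^{-\Lambda}$.

Test $k$ costs $O(2^k\Lambda)$ in units of $M^2B^2/\tau^2$ queries. An index outside $H$ reaches test $k\ge1$ with probability at most $e^{-2^{k-1}\Lambda}$, so its tests cost $O(\Lambda)$ units in expectation. An index in $H$ costs $O(\Lambda+\log p)$ units. Moreover,
$$|H|\log p=|H|\log|H|+|H|\log(p/|H|)\le p\log K+p=O(p\Lambda).$$
Finally, the expected number of final measurements is at most $K+1$, and each takes $O(\Lambda M^2B^2/\eta^2)$ queries. ∎

**Lemma 9 [Thresholding].** Suppose $h=\alpha^\circ+g+\Delta$ with $\delta:=\|\Delta\|_{(K)}\le R/4$. Then $|H\cup S|\le K$. If (5) also holds, then $\|v-\alpha^\circ\|_2\le\delta+5\gamma R$.

*Proof.* We have $\|g\|_\infty\le\gamma\tau$ and $\tau\ge R/\sqrt K$. For $j\in H\setminus S$, it follows that
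$$|\Delta_j|\ge(1-\gamma)|h_j|>R/(2\sqrt K).$$
If there were $K/2$ such indices, then $\delta^2>R^2/8$, a contradiction. So $|H\cup S|\le K/2+s\le K$.

Let $z_j=h_j\mathbf 1\{j\in F\}-\alpha^\circ_j$, which vanishes outside $F\cup S$.

- On $F\cap S$, we have $z_j=\Delta_j$.
- On $F\setminus S$, we have $(1-\gamma)|z_j|\le|\Delta_j|$.
- On $S\setminus F$, we have $|z_j|=|\alpha^\circ_j|\le|\Delta_j|+2\tau\le|\Delta_j|+4\gamma|z_j|+2\gamma R/\sqrt s$, using $a\le2|\alpha_j^\circ|$.

Hence $\|z\|_2\le(\delta+2\gamma R)/(1-4\gamma)\le\delta+4\gamma R$, since $\gamma\le1/100$ and $\delta\le R/4$. The final measurements add at most $\sqrt K\eta=\gamma R$. ∎

**Lemma 10 [Flattening].** Fix $b$ and $\rho\in[1/s,1]$, and put $D=MR/\sqrt\rho$. Let $v$ be a random vector. Let each $\xi_j$ be Bernoulli$(\rho)$ and independent of $(v_1,\dots,v_j,\xi_1,\dots,\xi_{j-1})$. Set $\psi=\operatorname{clip}_{R\sqrt\rho}(v-b)$ and $u_j=b_j+\xi_j\psi_j/\rho$. Except with probability $111M^2Ke^{-\Lambda}$, the event $\mathcal E=\{\|v-b\|_2\le2R\}$ implies that, for some vectors $f$ and $w$,
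$$\|v-u\|_2\le2R\sqrt{\Lambda/\rho},\qquad X(v-u)=f+w,\qquad\|f\|_\infty\le2\Lambda D,\qquad\|w\|_2\le\gamma R\sqrt n.\tag{6}$$

*Proof.* Write $x_i(v-u)=x_i(v-b-\psi)+Z_i$, where $Z_i=\sum_jX_{ij}(1-\xi_j/\rho)\psi_j$. Since $(|x|-t)_+\le x^2/(4t)$, on $\mathcal E$ we have $\|v-b-\psi\|_1\le R/\sqrt\rho$. Thus $|x_i(v-u)|\le D+|Z_i|$ on $\mathcal E$.

The $j$th term of $Z_i/D$ has magnitude at most 1. Given $(v_1,\dots,v_j,\xi_1,\dots,\xi_{j-1})$, it has mean zero and variance at most $\psi_j^2/R^2$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and conditioning successively,
$$\mathbb E\exp\big(\pm Z_i/D-\|\psi\|_2^2/R^2\big)\le1,\qquad\text{so}\qquad\mathbb E\big[e^{|Z_i|/D}\mathbf 1_{\mathcal E}\big]\le2e^4.$$
Take $f=\operatorname{clip}_{2\Lambda D}(X(v-u))$ and $w=X(v-u)-f$. On $\mathcal E$,
$$w_i^2\le(|Z_i|-\Lambda D)_+^2\le D^2e^{|Z_i|/D-\Lambda}.$$
By Markov's inequality, $\mathcal E$ holds together with $\|w\|_2>\gamma R\sqrt n$ with probability at most $2e^4M^2e^{-\Lambda}/(\rho\gamma^2)\le110M^2Ke^{-\Lambda}$.

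Next let $W=\rho\|u-b\|_2^2/R^2=\sum_j\xi_j\psi_j^2/(\rho R^2)$. Its terms lie in $[0,1]$ and have conditional means $\psi_j^2/R^2$. The same argument with $e^x\le1+(e-1)x$ gives $\mathbb E[e^W\mathbf 1_{\mathcal E}]\le e^{4(e-1)}\le K$. So $\Pr(\mathcal E,\ W>\Lambda)\le Ke^{-\Lambda}$. If $\mathcal E$ holds and $W\le\Lambda$, then $\|v-u\|_2\le2R+R\sqrt{\Lambda/\rho}\le2R\sqrt{\Lambda/\rho}$. ∎

**Lemma 11 [Clipped step].** Let $\zeta\le10^{-7}$. In Lemma 10, suppose that (6) holds, $|\operatorname{supp}v\cup S|\le K$ and $\|b\|_0\le s$. With $B=\kappa+2\Lambda D$, the vector $h$ in (1) satisfies
$$\|h-\alpha^\circ-g\|_{(K)}\le\|v-\alpha^\circ\|_2+2\bar\zeta R\sqrt{\Lambda/\rho}+2\gamma R.$$

*Proof.* We have $y-Xu=(r+f)+\big(w+X(\alpha^\circ-v)\big)$ and $\|r+f\|_\infty\le B$. Whenever $|x|\le B$, we have $\operatorname{clip}_B(x+z)=x+\theta z$ for some $\theta\in[0,1]$. So there is a diagonal matrix $0\preceq\Theta\preceq I$ with
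$$\operatorname{clip}_B(y-Xu)=r+f+\Theta\big(w+X(\alpha^\circ-v)\big).$$
Put $G_\Theta=X^\top\Theta X/n$ and substitute $f=X(v-u)-w$. Then (1) becomes
$$h-\alpha^\circ-g=(I-G_\Theta)(v-\alpha^\circ)+(G-I)(v-u)-\tfrac1nX^\top(I-\Theta)w.$$
We bound the three terms on any set $J$ with $|J|\le K$.

- For $U=J\cup\operatorname{supp}v\cup S$, (3) gives $0\preceq(G_\Theta)_{UU}\preceq G_{UU}\preceq2I$. So the first term has norm at most $\|v-\alpha^\circ\|_2$.
- The vector $v-u$ is supported in $\operatorname{supp}v\cup\operatorname{supp}b$, which has size at most $2K$. So the second term has norm at most $\bar\zeta\|v-u\|_2$.
- Since $\|X_J\|_{\rm op}\le\sqrt{2n}$, the third term has norm at most $\sqrt2\,\gamma R$. ∎

## Appendix C. Proof of Main Theorem 3

We first analyze one run without the query limit, in the case $\zeta\le10^{-7}$. In each stage, generate $v_j=\text{PROBE}(j)$ for all $j\in[p]$, and then draw $A$ independently. The run uses and pays for only the probes in $A$, so its distribution is unchanged.

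Call a stage *good* if (5) holds and, when $l<L$, (6) holds with $\xi=\mathbf 1_A$. Suppose that a phase starts with $\|b\|_0\le s$ and $\|b-\alpha^\circ\|_2\le R$. By (4), this is true of the first phase. Let $\delta_l=\|h-\alpha^\circ-g\|_{(K)}$ for the vector $h$ probed in stage $l$.

**Step 1:** Each residual is at most $\kappa+M\|b-\alpha^\circ\|_1\le B$ in magnitude, so nothing is clipped. Thus $h=\alpha^\circ+g+(I-G)(b-\alpha^\circ)$, and $\delta_1\le\bar\zeta R$.

**Step $l+1$:** Suppose $\delta_l+5\gamma R\le R/4$. Lemma 9 gives $|H\cup S|\le K$, so Lemma 8 applies. Under (5), we have $\|v-\alpha^\circ\|_2\le\delta_l+5\gamma R\le R/4$, and hence $\|v-b\|_2\le2R$. By Lemmas 8 and 10, stage $l$ is good except with conditional probability $115M^2Ke^{-\Lambda}$. If it is good and $l<L$, Lemma 11 gives
$$\delta_{l+1}\le\delta_l+7\gamma R+2\bar\zeta R\sqrt{\Lambda/\rho_l}.$$
We have $\sum_{l<L}\rho_l^{-1/2}\le2.5\cdot2^{L/2}$. So as long as the earlier stages are good, (3) shows that every $l\le L$ satisfies
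$$\delta_l+5\gamma R\le(0.006+0.07+0.03)R<R/4.$$
This closes the induction.

**End of a phase:** After stage $L$, we have $\|v-\alpha^\circ\|_2\le R/4$. The new $b$ is an $s$-sparse vector closest to $v$, so $\|b-\alpha^\circ\|_2\le2\|v-\alpha^\circ\|_2\le R/2$. This is the hypothesis for the next phase. After $T$ phases, $\|b-\alpha^\circ\|_2\le a/8$, and by (4) the run returns $S$. The probability that some stage is not good is at most
$$115\,TLM^2Ke^{-\Lambda}\le115\cdot10^4\,TM^2s^4e^{-\Lambda}<0.02.$$

**Number of queries:** Let $B_l$ be the clipping level used by the probes of stage $l$. If all earlier stages are good, Lemma 8 bounds the conditional expected cost of this stage by
$$O\Big(\Lambda M^2\rho_lB_l^2\Big[\frac p{\tau^2}+\frac K{\eta^2}\Big]\Big).\tag{7}$$
We have $K/\eta^2=s^2/(\gamma^6R^2)$, $\ R>a/8$ and $s<p$. Therefore
$$\frac p{\tau^2}+\frac K{\eta^2}=O(\Lambda^6)\min\Big\{\frac{sp}{R^2},\ \frac{p+s^2}{a^2}\Big\}.$$
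Since $L+1$ violates (2), we have $\rho_1s=O(1+\Lambda^5\zeta^2s)$. Since $\rho_l=2\rho_{l-1}$,
$$\sum_{l=1}^L\rho_lB_l^2\le4\kappa^2+M^2R^2(4\rho_1s+16L\Lambda^2)=O\big(\kappa^2+M^2R^2\Lambda^5(1+\zeta^2s)\big).$$
Use the second entry of the minimum for the $\kappa^2$ term and the first entry for the other term. Summing over the phases, the stages whose predecessors are all good have expected total cost at most
$$Q=O\Big(TM^4\Lambda^{12}\Big[(s+\zeta^2s^2)p+(p+s^2)\frac{\kappa^2}{a^2}\Big]\Big).\tag{8}$$

**Combining the bounds:** Condition 3 makes the query limit at least $20Q$. By Markov's inequality, a run with the limit returns $S$ with probability at least $1-0.02-0.05>0.9$. The runs are independent given the data. By Hoeffding's inequality, more than half of them return $S$, except with probability $e^{-0.32N}\le\beta/2$. Together with Lemma 7, this proves the theorem for $\zeta\le10^{-7}$.

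**The case $10^{-7}<\zeta\le1/(4(1+\sqrt s))$:** Here $L=1$, and $s$ and $K$ are bounded by absolute constants. We use
$$R=2R_*(0.85)^t,\qquad\tau=0.3R,\qquad B=\kappa+MsR,$$
and run phases while $R>a/8$. There are at most $5T$ phases.

The invariant is now $\operatorname{supp}b\subseteq S$ and $\|b-\alpha^\circ\|_\infty\le R$. Under it, nothing is clipped. RIP on $S\cup\{j\}$ gives $|h_j-\alpha_j^\circ-g_j|\le\zeta\sqrt sR\le R/4$ for every $j$. Since $|g_j|\le10^{-3}R$, we get $H\subseteq S$. Under (5), an index in $F$ has error at most $R/4+\eta$, and an index in $S\setminus F$ has $|\alpha_j^\circ|\le2\tau+R/4=0.85R$. So the invariant is preserved, and the run ends by returning $S$.

By Lemma 8, (5) fails in some phase with probability at most $20TKe^{-\Lambda}<0.02$. The expected cost of a phase is $O(\Lambda M^4p(1+\kappa^2/a^2))$, so (8) holds. We conclude as before. ∎

## Appendix D. Proof of Theorem 4

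**Lemma 12 [Hidden coordinate].** Fix $\theta\in[-1,1]^m$. Suppose that the record of each client $i\le m$ is a fixed function of $\omega_i\in\{\pm1\}^d$, and that all other records are fixed. Under $P_j$, let the $\omega_i$ be independent with mass functions $2^{-d}(1+\theta_i\omega_{ij})$. Then the output $\hat J$ of any aggregation protocol with budget $\mu$ satisfies
$$\frac1d\sum_{j=1}^dP_j(\hat J=j)\le\frac1d+3\sqrt V,\qquad V=\frac{m\mu^2\|\theta\|_2^2}{d}.$$

*Proof.* Give the server the individual messages $\phi_{t,i}(x_i,y_i)+\mathcal N(0,I/m)$ for $i\le m$. Adding them to the known contributions of the other clients reproduces the protocol. Let $\Pi$ consist of these messages and the server's randomness. Let $P_0$ be the law under which the $\omega_i$ are independent and uniform.

The likelihood of $\Pi$ factors over the clients, so under $P_0$ the $\omega_i$ remain independent given $\Pi$. Put $\pi_{ij}=\theta_i\,\mathbb E_0[\omega_{ij}\mid\Pi]$. Conditional independence gives
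$$\frac{dP_j}{dP_0}(\Pi)=\prod_i(1+\pi_{ij}),\qquad\mathbb E_0[\pi_{ij}\pi_{i'j}]=\theta_i\theta_{i'}\mathbb E_0[\omega_{ij}\omega_{i'j}]=0\quad(i\ne i').$$
For real numbers $t_i\ge-1$,
$$\Big(1-\prod_i(1+t_i)\Big)_+\le\Big|\sum_it_i\Big|+4\sum_it_i^2.$$
Indeed, the right side exceeds 1 if some $t_i<-1/2$. Otherwise use $1-x\le-\log x$ and $\log(1+t)\ge t-t^2$. With $V_j=\sum_i\mathbb E_0\pi_{ij}^2$, the laws of $\Pi$ under $P_j$ and $P_0$ are therefore within total variation distance $\sqrt{V_j}+4V_j$.

By the chain rule, changing $\omega_i$ alone changes the law of $\Pi$ by a KL divergence of at most $m\mu^2/2$. So under $P_0$,
$$I(\omega_i;\Pi)\le I(\omega_i;\Pi\mid\omega_{-i})\le m\mu^2/2.$$
Every law $\nu$ on the cube satisfies $\|\mathbb E_\nu\omega\|_2^2\le2\,\mathrm{KL}(\nu\,\|\,\text{uniform})$, by subadditivity of entropy and Pinsker's inequality. Applying this to the law of $\omega_i$ given $\Pi$ yields $\sum_j\mathbb E_0\pi_{ij}^2\le\theta_i^2m\mu^2$. Hence $\frac1d\sum_jV_j\le V$.

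By Jensen's inequality, the average total variation distance is at most $\min\{1,\sqrt V+4V\}\le3\sqrt V$. Finally, $\sum_jP_0(\hat J=j)\le1$. ∎

**The block design:** Let $s\ge2$ and let $k\in\{s-1,s\}$ be even. Put $m=\lfloor n/k\rfloor$ and $d=\lfloor p/k\rfloor\ge20$. Generate $\lceil p/k\rceil$ blocks of $k$ columns, independently across rows and blocks, and delete the surplus columns from the last block.

- In a row $i\le m$, all entries of block $j$ equal one uniform sign $\omega_{ij}$.
- In a row $i>m$, each block is a uniform sign vector with sum zero.

We claim that $\zeta_{s+1}\le\zeta$ with probability at least $0.99$. Before the deletion, $\mathbb EG$ is block diagonal with blocks
$$\frac mn\mathbf 1\mathbf 1^\top+\frac{n-m}n\cdot\frac k{k-1}\Big(I-\frac1k\mathbf 1\mathbf 1^\top\Big).$$
Their eigenvalues are $mk/n$ and $1+(n-mk)/(n(k-1))$. Thus $\|\mathbb EG-I\|_{\rm op}\le k/n\le\zeta/3$.

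Let $z$ be an $(s+1)$-sparse unit vector. The first $m$ rows contribute to $|z^\top(G-\mathbb EG)z|$ at most
$$\frac{\|z\|_1^2}k\max_{j\ne j'}\Big|\frac1m\sum_{i\le m}\omega_{ij}\omega_{ij'}\Big|.$$
We have $\|z\|_1^2\le s+1\le2k$. By Hoeffding's inequality, this contribution is at most $\zeta/3$ for all $z$, except with probability $p^2e^{-m\zeta^2/72}$.

A zero-sum block can be generated by pairing its positions at random and giving each pair opposite random signs. So for $i>m$, the variable $x_iz$ is sub-Gaussian with variance proxy 2. By Bernstein's inequality, these rows contribute more than $\zeta/6$ for a fixed $z$ with probability at most $2e^{-cn\zeta^2}$. Take a union bound over $1/4$-nets of all $(s+1)$-dimensional coordinate spheres, which have at most $(9p)^{s+1}$ points in total. Passing from the nets to all $z$ costs a factor 2, giving $\zeta/3$. Since $n\ge C\zeta^{-2}s\log p$, the claim follows. The argument of this paragraph also proves the claim for a matrix of independent uniform signs.

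**The term $\sqrt{sp}/\mu$:** Choose $J$ uniformly from $[d]$, and let $\alpha_*$ equal $a$ on block $J$ and zero elsewhere. The protocol identifies $J$ with probability at least $0.99\cdot2/3=0.66$. The responses are $y_i=ak\,\omega_{iJ}+\epsilon_i$ for $i\le m$ and $y_i=\epsilon_i$ for $i>m$.

Condition on the signs $\theta_i=\omega_{iJ}$, on $\epsilon$, on the rows $i>m$, and on the incomplete block. These are jointly independent of $J$, and given them we are in the setting of Lemma 12. Hence $3\sqrt V\ge0.6$, and
$$\frac1{25}\le V=\frac{m^2\mu^2}d\le\frac{4n^2\mu^2}{sp}.$$
Thus $n\ge\sqrt{sp}/(10\mu)$.

**The noise terms:** Now let $X$ have independent uniform signs. Let $\alpha_*$ have the single nonzero entry $a$ at a uniform index $J\in[p]$. Then $y$ is independent of $J$. Given $y$, Lemma 12 applies with $m=n$, $d=p$ and $\theta_i=\tanh(ay_i/\sigma^2)$, read as $\operatorname{sign}(y_i)$ if $\sigma=0$. Moreover,
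$$\mathbb E\theta_i^2\le\min\{1,a^2(a^2+\sigma^2)/\sigma^4\}\le\min\{1,2a^2/\sigma^2\}.$$
Averaging over $y$ and using Jensen's inequality,
$$\frac1{25}\le\mathbb EV\le\frac{n^2\mu^2}p\min\{1,2a^2/\sigma^2\}.$$
So $n\ge c\sqrt p\,\max\{1,\sigma/a\}/\mu$. This also supplies the term $\sqrt{sp}/\mu$ when $s=1$.

For the same instance with $\sigma>0$, we have $I(J;X,y)\le na^2/(2\sigma^2)$. Fano's inequality gives $0.66\log p\le na^2/(2\sigma^2)+\log2$, and so $n\ge c\,\sigma^2a^{-2}\log p$. Averaging the three lower bounds proves the theorem. ∎

## Appendix E. Proof of Theorem 5

For queries of sensitivity $\Delta_0$, an *AboveThreshold stream* adds one $\mathrm{Lap}(2\Delta_0/\varepsilon_0)$ variable to the threshold and a fresh $\mathrm{Lap}(4\Delta_0/\varepsilon_0)$ variable to each query. It halts at the first noisy query that reaches the noisy threshold. A stream is $\varepsilon_0$-DP (Dwork and Roth, 2014, Theorem 3.23), and every $\varepsilon_0$-DP mechanism is $\sqrt{\pi/2}\,\varepsilon_0$-GDP (Liu et al., 2022).

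**The modified stage:** Take the threshold $3\tau/2$, the sensitivity $\Delta_0=2MB/n$, and
$$\varepsilon_0=32MB(\Lambda+\log4p)/(n\tau).$$
Go through $j\in A$ in increasing order, submitting $h_j$ and then $-h_j$. If the stream halts at $j$, set $v_j=\text{MEASURE}(j,\eta,\Lambda)$ and open a new stream for the next index. Otherwise set $v_j=0$. In place of the earlier query limit, abandon the run if a stage would use more than $\Lambda\rho K$ streams.

**Privacy:** The maximum numbers of streams and measurements, and their parameters, do not depend on the data. Lemma 1 therefore applies after padding, and a stream costs no more than $n^2\varepsilon_0^2$ unit queries. Since $K(\Lambda+\log4p)^2=O(\Lambda^4s\log^2p)$, a stage costs at most $O(\Lambda^4)$ times (7) with $p$ replaced by $s\log^2p$. A run then costs at most $O(\Lambda^4)$ times (8) with the same replacement. By the condition on $n$, the $N$ runs together cost at most $n^2\mu^2/4$.

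**Accuracy:** For $j\notin A$, define $v_j$ as the result of submitting $j$ to the currently open stream with fresh query noise, without changing the stream's state. Then $\xi_j=\mathbf 1\{j\in A\}$ is independent of $(v_1,\dots,v_j,\xi_1,\dots,\xi_{j-1})$, as Lemma 10 requires. Suppose $|H|\le K$.

- A stage involves at most $4p$ Laplace variables. All are smaller than $\tau/4$ in magnitude, except with probability $e^{-\Lambda}$.
- The final measurements of the indices in $H$ are accurate to $\eta$, except with probability $Ke^{-\Lambda}$.
- Since $\mathbb Ee^{|A\cap H|}\le e^{2\rho K}$, we have $|A\cap H|\le2\rho K+\Lambda$, except with probability $e^{-\Lambda}$.

The first two events imply (5). With the third, the stage uses at most $2\rho K+\Lambda+1\le\Lambda\rho K$ streams, because $\rho K\ge10^4$ and $\Lambda\ge18$. These failures have total probability at most $4Ke^{-\Lambda}$, as in Lemma 8. The inductions and the majority vote of Appendix C now apply unchanged. ∎

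*Remark (A factor $s$ is necessary):* Under the size conditions of Theorem 4 with $s\ge2$, fix a block design that satisfies RIP. With the same $\epsilon$, two choices of $J$ give datasets that differ in at most $m\le2n/s$ records. The output laws of any $\mu$-GDP mechanism on them are within total variation distance $m\mu$. Success probability $2/3$ on both therefore requires $n\ge s/(6\mu)$.
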